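# Complete Parametric Analysis of the Minimum-Cut Problem in $m^{5/3+o(1)}$ Operations for Monotone Linear and Fixed-Degree Polynomial Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm for finding all breakpoints of a monotone parametric maximum-flow problem, together with a minimum cut for every value of the parameter. On a network with $n$ nodes and $m$ arcs it takes $m^{1+o(1)}k^{2/3}\le m^{5/3+o(1)}$ operations, where $k$ is $n$ plus the number of internal arcs of finite capacity. For linear capacity functions the slopes and intercepts are arbitrary, and the algorithm is strongly polynomial. The same bound holds for monotone polynomials of fixed degree if finding the roots of such a polynomial counts as one operation. The bound improves on the $O(mn\log n)$ complexity of the parametric pseudoflow algorithm by a polynomial factor whenever $k\le n^{3/2-\Omega(1)}$. This includes all sparse networks and all closure graphs. The output consists of cuts and flow values, not arc flows.

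*Subject classifications:* flow algorithms; parametric flow; minimum cut; maximum closure; strongly polynomial algorithms.

## 1. Introduction

In the monotone parametric maximum-flow problem, the capacities of the arcs leaving the source $s$ are nondecreasing functions of a parameter $\lambda$. Those of the arcs entering the sink $t$ are nonincreasing. The remaining, *internal*, arcs have constant capacities in $[0,\infty]$. The source sets of the minimum cuts can then be chosen to grow with $\lambda$. *Complete parametric analysis* is the problem of finding such a chain of cuts and the breakpoints of the maximum-flow value.

Gallo et al. (1989) solved this problem for linear functions in $O(mn\log(n^2/m))$ time. Hochbaum (2008) obtained $O(mn\log n)$ with the pseudoflow algorithm, and covered other monotone functions with $O(n)$ additional root computations. Hochbaum and Orlin (2013) reduced the complexity of the pseudoflow algorithm to $O(mn\log(n^2/m))$.

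For one value of the parameter, $O(mn)$ time suffices (King et al. 1994, Orlin 2013). Dadush et al. (2025) improve this for networks with few capacitated arcs or small treewidth. For polynomially bounded integer capacities, a maximum flow is found in almost-linear time (Chen et al. 2022, van den Brand et al. 2023) and even in near-linear expected time (Wice 2026). Such algorithms yield fast parametric algorithms by bisection (see, e.g., Axiotis et al. 2021), but the bounds depend on the size of the numbers. We know of no published strongly polynomial bound for complete parametric analysis that is polynomially below $mn$ on general sparse networks.

**Theorem 1.1.** *Fix $D$. Consider a network with $n$ nodes and $m\ge n-1$ arcs whose source and sink capacities are real polynomials of degree at most $D$, monotone as above on a given bounded closed interval $\Lambda$. Let $k$ be $n$ plus the number of internal arcs of finite capacity. A deterministic algorithm finds, in $m^{1+o(1)}k^{2/3}$ operations, thresholds $\theta_v\in\Lambda\cup\{\infty\}$ for $v\ne s,t$ such that*
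$$\{s\}\cup\{v:\theta_v\le\lambda\}$$
*is the source set of a minimum cut for every $\lambda\in\Lambda$.*

*For $D\le1$ the algorithm uses only arithmetic operations and comparisons and is strongly polynomial. For $D\ge2$, finding the real roots of a polynomial of degree at most $D$ is also counted as one operation.*

The maximum-flow value function and its breakpoints are obtained from the thresholds by sorting and one sweep.

The contributions are:

(1) A bound of $m^{5/3+o(1)}$ for linear capacities with unrestricted slopes. On sparse networks the exponent of $n$ falls from $2$ to $5/3$.

(2) The same bound for capacities of any fixed degree, in the model with roots.

(3) A bound of $m^{1+o(1)}n^{2/3}$ for such capacities on closure graphs, whose internal arcs are all infinite.

The algorithm works in steps of almost-linear cost. A step selects about $k^{1/3}$ nodes whose weights dominate the others at every value of $\lambda$. It solves the problem exactly on these nodes, using those paths between them that are cheap to detect. It then corrects the solution with a few integer maximum flows. If an undetected path turns out to carry substantial flow, the step is charged to the running time of an incremental algorithm for strongly connected components. A recursion combines the steps into a balanced division of the nodes.

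Several ingredients are known. Dividing the network at a minimum cut goes back to Eisner and Severance (1976) and Gallo et al. (1989). Rounding and contracting arcs of large flow follow Tardos (1985) and Orlin (1993). Representing a network by reachability among its significant nodes is the approach of Orlin (2013) and Dadush et al. (2025), which are the closest earlier works. We also use the parametric search of Megiddo (1983) and barycentric spanners (Awerbuch and Kleinberg 2008). To our knowledge, the charging of interrupted reachability tests in §4 and the balancing recursion in §7 are new.

Section 2 gives notation and the results we quote. Section 3 passes to the closure problem. Section 4 constructs the small network used in a step, §5 treats one value of the parameter, and §6 describes a step. The balancing recursion is in §7, and Theorem 1.1 is proved in §8. Section 9 compares the algorithm with the pseudoflow algorithm.

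## 2. Preliminaries and Notations

A *closure instance* is a directed graph $G$ in which each node $v$ has a weight $w_v(\lambda)$. The weights are polynomials of degree at most $D$ that are nondecreasing on $\Lambda$. We write $w_\lambda(T)=\sum_{v\in T}w_v(\lambda)$ and $z^+=\max\{z,0\}$.

A set is *closed* if no arc leaves it, and *co-closed* if no arc enters it. A closed set of maximum weight at $\lambda$ is *optimal* at $\lambda$. A *solution on an interval* assigns thresholds so that $\{v:\theta_v\le\lambda\}$ is optimal throughout the interval.

A node is *strong at $\lambda$* if it belongs to every optimal set at $\lambda$, and *weak at $\lambda$* if it belongs to none. These words are borrowed from the pseudoflow algorithm, but here they describe the instance and not the state of an algorithm.

We use three known results.

**Fact 2.1** (Hochbaum 2008, §9; Gallo et al. 1989 for linear functions). *On a monotone parametric network with $p$ nodes and $O(p^2)$ arcs, the breakpoints and a nested family of minimum cuts for the intervals between them are found with $O(p^3\log p)$ operations and $O(p)$ root computations. For a fixed parameter value, a maximum flow is found within the same bound.*

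This applies to closure instances. Give the arcs infinite capacity, and give $v$ the source capacity $w_v(\lambda)+C$ and the sink capacity $C$, for a sufficiently large constant $C$.

**Fact 2.2** (van den Brand et al. 2023; Sleator and Tarjan 1983 for removing cycles). *In a network of size $O(N)$ with integer capacities at most $N^{O(1)}$, an acyclic integer maximum flow is found deterministically in $N^{1+o(1)}$ time.*

**Fact 2.3** (Chen et al. 2024). *The strongly connected components of a graph with $O(N)$ nodes can be maintained deterministically under $O(N)$ arc insertions in total time $N^{1+o(1)}$. Whether two nodes are in the same component is answered in $N^{o(1)}$ time.*

## 3. The Parametric Minimum-Cut and Maximum-Closure Problems

The following reduction is standard (Rhys 1970, Picard 1976).

**Lemma 3.1.** *The problem of Theorem 1.1 reduces in linear time to a closure instance with at most $k$ nodes and $2m$ arcs.*

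**Proof.** Let $V$ be the set of nodes other than $s$ and $t$, and start with $w_v=c_{sv}-c_{vt}$. Keep the infinite internal arcs. For each finite internal arc $(u,v)$, subtract $c_{uv}$ from $w_u$, and replace the arc by a new node of weight $c_{uv}$ with arcs to $u$ and $v$.

If no infinite arc leaves $T\subseteq V$, the best closed set meeting $V$ in $T$ has weight
$$c(s,T)-c(T,t)-c(T,V\setminus T).$$
This is a quantity independent of $T$ minus the capacity of the cut with source set $\{s\}\cup T$. □

**Lemma 3.2 (Nestedness).** *If $\lambda\le\lambda'$, $T$ is optimal at $\lambda$, and $T'$ is optimal at $\lambda'$, then $T\cap T'$ is optimal at $\lambda$ and $T\cup T'$ is optimal at $\lambda'$. Hence strong nodes remain strong as the parameter increases, and weak nodes remain weak as it decreases.*

**Proof.** Both sets are closed. Optimality and monotonicity give $0\le w_\lambda(T\setminus T')\le w_{\lambda'}(T\setminus T')\le0$. □

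### 3.1. Pseudoflows

Fix $\lambda$, and let $F$ be the optimal weight. A *pseudoflow* $x$ assigns a nonnegative value to each arc. The *excess* of $v$ is $e_v=w_v(\lambda)+\mathit{inflow}(v)-\mathit{outflow}(v)$. The *residual network* $R(x)$ has the following arcs:

- every arc of the graph, with infinite capacity;
- the reverse of every arc $a$, with capacity $x_a$;
- $(s,v)$ with capacity $e_v$ if $e_v>0$, and $(v,t)$ with capacity $-e_v$ if $e_v<0$.

The finite cuts of $R(x)$ correspond to the closed sets. For a closed set $T$, the sum of its excesses is $w_\lambda(T)$ plus the flow entering it. The capacity of its cut is therefore
$$\mathrm{cap}_x(T)=\sum_v e_v^+-w_\lambda(T).\tag{1}$$
In particular, the minimum cut of $R(x)$ has capacity
$$\gamma(x)=\sum_v e_v^+-F\ \ge 0.\tag{2}$$

We call $x$ *optimal* if $\gamma(x)=0$. A maximum flow in $R(0)$ gives an optimal pseudoflow. For an optimal set $T$, the pseudoflow $x$ is optimal exactly when no flow enters $T$ and the excesses are nonnegative on $T$ and nonpositive elsewhere.

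A *shortcut* is an added arc $(u,v)$ such that $u$ already reaches $v$. Shortcuts do not change the closed sets.

### 3.2. Views and Contractions

A *view* of $G$ is a pair $(H,[a,b])$ with $H=G-S_0-W_0$, where $S_0$ is closed and strong at $a$, and $W_0$ is co-closed and weak at $b$.

For $\lambda\in[a,b]$, the optimal sets of $G$ are the sets $S_0\cup T$ with $T$ optimal in $H$. So a node of $H$ is strong or weak in $H$ exactly when it is so in $G$. Also, every path of $G$ between two nodes of $H$ lies in $H$.

A *contraction* merges nodes and adds their weights. It is *safe* if, for every parameter value, some optimal set is a union of the new nodes. The optimal sets after a safe contraction are among the earlier optimal sets. Thus strong nodes stay strong, weak nodes stay weak, and a solution of the new instance solves the old one.

After each contraction we also contract the strongly connected components and remove loops and parallel arcs. If the merged nodes lie in $H$, so do these components, and the view remains a view.

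**Lemma 3.3 (Contraction).** *Let $(H,[a,b])$ be a view and let $\lambda\in[a,b]$. Partition $H$ into a closed set $S$ that is strong at $\lambda$, a co-closed set $W$ that is weak at $\lambda$, and a set $Z$.*

(a) *Suppose a pseudoflow $y$ on arcs and shortcuts within $Z$ has $\sum_{v\in Z}|e_v|\le\eta$ at $\lambda$. Then it is safe in $G$ to contract all arcs that carry more than $\eta$.*

(b) *If $S$ and $S\cup Z$ are both optimal in $H$ at $\lambda$, it is safe in $G$ to contract $Z$ to one node.*

**Proof.** Include $S_0$ in $S$ and $W_0$ in $W$.

(a) Let $T$ be optimal in $G$ at any $\lambda'$, and let $\phi$ be the flow of $y$ from $Z\setminus T$ to $Z\cap T$. No arc goes the other way, so it suffices to show that $\phi\le\eta$.

If $\lambda'\le\lambda$, then $T$ avoids $W$, and $T\cap S$ is closed. Hence
$$0\le w_{\lambda'}(Z\cap T)\le w_\lambda(Z\cap T)\le\eta-\phi.$$
If $\lambda'\ge\lambda$, then $T$ contains $S$, and $T\cup Z$ is closed. Hence
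$$0\ge w_{\lambda'}(Z\setminus T)\ge w_\lambda(Z\setminus T)\ge\phi-\eta.$$

(b) By Lemma 3.2, some optimal set lies in $S$ when $\lambda'\le\lambda$, and some optimal set contains $S\cup Z$ when $\lambda'\ge\lambda$. □

These contractions are safe even for parameter values outside $[a,b]$. They are never undone when the algorithm changes its view.

## 4. The Terminal Network

In §§4–7 we consider one call of the main procedure, on a simple acyclic graph $G$. There $k$ denotes the number of nodes, and $N$ the number of nodes plus arcs, at the start of the call. We assume that $k$ exceeds a suitable constant, and set
$$q=\lceil k^{1/3}\rceil,\qquad \ell=\lceil N/q^2\rceil .$$
The $k$ initial nodes are called *units*. After contractions, each node is a set of units, one of which serves as its representative.

### 4.1. Selecting the Terminals

Let $d=D+1$, $h=\lceil\log_2k\rceil$, and $\Gamma=kd^{\,h}=k^{O(1)}$.

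**Lemma 4.1.** *Given $H$, in $O(k)$ operations one can find a set $X$ of at most $4dq$ nodes with the following property. For every $\lambda$ at which*
$$\sigma(\lambda)=\sum_{v\in H\setminus X}|w_v(\lambda)|$$
*is positive, at least $4q$ nodes $u\in X$ have $|w_u(\lambda)|\ge\sigma(\lambda)/\Gamma$.*

**Proof.** Any list of at most $2d$ polynomials contains a basis of its span in which all members of the list have coefficients of absolute value at most $1$. To find it, project the span bijectively onto a subset of the coordinates and choose a basis of largest absolute determinant. Cramer's rule gives the bound. This takes $O(1)$ operations.

Place the weights at the leaves of a binary tree of height $h$. At each internal vertex, store such a basis of the polynomials stored at its children. At every $\lambda$, each leaf then has absolute value at most $d^{\,h}$ times the largest absolute value stored at the root.

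Move the nodes stored at the root to $X$, delete their leaves, and update the $O(h)$ affected vertices. Do this $4q$ times. Every node outside $X$ is present in all rounds. So if $\sigma(\lambda)>0$, each round supplies a node with $|w_u(\lambda)|\ge\sigma(\lambda)/\Gamma$. □

The nodes of $X$ are called *terminals*.

### 4.2. Trials

Throughout the call we keep the data structure $\mathcal D$ of Fact 2.3 on the units. It starts with the arcs of $G$, and its components are always the current nodes.

A *trial* of an ordered pair $(u,v)$ of distinct terminals begins to insert into $\mathcal D$ the arc from the representative of $v$ to that of $u$. If the insertion finishes within $\ell$ instructions, we ask whether the two are in one component, which tells whether $u$ reaches $v$. Otherwise the trial is *interrupted*. In both cases we restore $\mathcal D$ exactly, using a log of the memory cells that were written.

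A pair $(u,v)$ such that $u$ reaches $v$ is *found* if at least one of the following holds:

- its trial was not interrupted;
- $u$ reaches fewer than $q$ nodes of $H$;
- $v$ is reached from fewer than $q$ nodes of $H$.

Any other pair such that $u$ reaches $v$ is *missed*.

All the trials together take $O(q^2)(\ell+N^{o(1)})=N^{1+o(1)}$ time. The last two conditions are handled by graph searches that stop on seeing $q$ nodes. As $H$ is simple, these searches take $O(q^3)=O(k)$ time in total.

Each contraction is *committed* to $\mathcal D$ as follows. If it merges the two nodes of some interrupted trial, we first insert the arc of one such trial. Then, for each new node, we insert a cycle through the representatives of the nodes merged into it. All trials are run afresh after each contraction.

**Lemma 4.2.** *During one call, the commitments take $N^{1+o(1)}$ time, and at most $q^2N^{o(1)}$ contractions merge a missed pair.*

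**Proof.** At most three arcs are inserted for each node that disappears. The committed insertions thus form a run of $\mathcal D$ with $O(N)$ arcs. Since $\mathcal D$ is deterministic, this run takes $N^{1+o(1)}$ time however the arcs were chosen.

The trial of a missed pair was interrupted. So when such a pair is merged, the first committed insertion repeats an interrupted trial from the same state of $\mathcal D$. It takes more than $\ell$ instructions. This can occur at most $N^{1+o(1)}/\ell$ times. □

### 4.3. The Initial Pseudoflow

The *terminal network* is the closure instance on $X$ whose arcs are the found pairs. We solve it on all of $\Lambda$ by Fact 2.1, in $O(q^3\log q)=O(k\log k)$ operations. Its breakpoints divide $\Lambda$ into *pieces*.

Let $[\lambda_1,\lambda_2]$ be a piece with optimal set $T$. By continuity, $T$ is optimal at both ends. Define $x$ inside $T$ from an optimal pseudoflow at $\lambda_1$, and inside $X\setminus T$ from an optimal pseudoflow at $\lambda_2$. Let $x$ be zero on the other arcs.

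By monotonicity, the excesses are nonnegative on $T$ and nonpositive on $X\setminus T$ throughout the piece. Hence this one pseudoflow is optimal for the terminal network on the entire piece.

Let $H^+$ be $H$ with the found pairs added as shortcuts. We regard $x$ as a pseudoflow on $H^+$.

## 5. Testing One Value of the Parameter

Let $(H,[a,b])$ be a view with at least $4q$ nodes. Let $M=O(N)$ be the number of nodes plus arcs of $H^+$, and put
$$K=20\Gamma M^3,\qquad U=2MK.$$

For $\lambda\in[a,b]$, take the pseudoflow $x$ of a piece that contains $\lambda$. Let $B$ be the largest bottleneck capacity of an $s,t$-path in $R(x)$, with $B=0$ if there is none. Since $R(x)$ has at most $M$ finite arcs,
$$B\le\gamma(x)\le MB.\tag{3}$$

Put $E=B+\sigma(\lambda)$. If $E>0$, let $\varepsilon=E/K$. If $E=0$, let $\varepsilon$ be the least positive finite capacity of $R(x)$ divided by $U$, or $1$ if there is no such capacity.

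The *rounded network* replaces each capacity $c$ of $R(x)$ by $\hat c=\min\{\lfloor c/\varepsilon\rfloor,U\}$. These integers are found by binary search.

Let $f$ be the maximum flow of Fact 2.2 in the rounded network. Let $x'$ be $x$ augmented by $\varepsilon f$, and let $e'_v$ be its excesses. Define the *slack* of a source or sink arc $g$ as $\hat c_g-f_g$. Define the slack of the reverse $\bar g$ of an arc $g$ of $H^+$ as $\hat c_{\bar g}-f_{\bar g}+f_g$. An arc is *wide* if it is infinite in $R(x)$ or has slack at least $2M$.

**procedure test** $\{\lambda\}$

1. Form the rounded network and find $f$.
2. Let $S$ be the set of nodes of $H$ reached from $s$ along wide arcs. Let $W$ be the set of nodes of $H$ that reach $t$ along wide arcs. Let $Z$ be the rest of $H$.
3. If $|S|\ge q$, return the verdict *strong* and $S$. Otherwise, if $|W|\ge q$, return the verdict *weak* and $W$.
4. Otherwise perform and commit a *reduction*. If $E=0$, contract $Z$. If $E>0$, contract every arc of $H^+$ within $Z$ on which $x'$ exceeds $\eta=2M^2\varepsilon$.

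Apart from the commitment, a test takes $N^{1+o(1)}$ operations. The sets $S$ and $W$, and hence the verdict, depend only on the rounded network.

**Lemma 5.1.** *We have $\gamma(x')\le M\varepsilon$. The set $S$ is closed and strong at $\lambda$, and $W$ is co-closed and weak at $\lambda$. They remain strong and weak in $H$ if the weights are changed by at most $\varepsilon$ in total absolute value. Every arc that is not wide has capacity less than $2M\varepsilon$ in $R(x')$.*

**Proof.** By (3), the value of $f$ is at most $MB/\varepsilon\le MK<U$. A minimum cut of the rounded network therefore contains no arc with $\hat c=U$. It has at most $M$ arcs, and each lost less than $\varepsilon$ in the rounding. Its capacity in $R(x')$ is thus at most $M\varepsilon$.

Infinite arcs are wide, so $S$ is closed and $W$ is co-closed. A set that is optimal for the changed weights has original weight at least $F-\varepsilon$. By (1) and (2), its cut in $R(x')$ has capacity at most $(M+1)\varepsilon$. A wide arc has capacity at least $2M\varepsilon$ in $R(x')$ and cannot belong to this cut. So the set contains $S$ and avoids $W$.

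Since $f$ is acyclic, it carries at most $MK$ on each arc. Hence every arc with $\hat c=U$ is wide. An arc that is not wide has slack at most $2M-1$ and lost less than $\varepsilon$ in the rounding. □

**Lemma 5.2.** *A reduction is safe. It either decreases the number of nodes by at least $q$ or merges a missed pair.*

**Proof.** In a reduction, $|S|<q$ and $|W|<q$.

Suppose first that $E=0$. Then $f=0$, and the wide arcs are exactly the arcs of positive capacity. The cuts of $S$ and $S\cup Z$ have capacity zero, so Lemma 3.3(b) applies. Moreover, $|Z|>2q$.

Now let $E>0$. By Lemma 5.1, the following quantities are less than $2M\varepsilon$:

- $|e'_v|$ for each $v\in Z$;
- the flow $x'$ on each arc entering $S$;
- the flow $x'$ on each arc leaving $W$.

The restriction of $x'$ to $Z$ therefore has total absolute excess at most $2M^2\varepsilon=\eta$. The contraction is safe by Lemma 3.3(a).

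Assume that it merges no missed pair, and write $\sigma=\sigma(\lambda)$. We first show that $\sigma\ge E/4$.

As $H^+$ is acyclic, $x'$ decomposes into at most $M$ paths, each from a node of positive net outflow to a node of negative net outflow. A nonterminal $v$ has no flow in $x$, so its net outflow in $x'$ is at most $|w_v(\lambda)|$ in absolute value. Discard the paths that have a nonterminal end, and the paths that carry at most $\eta$. Together these carry at most $\sigma+M\eta$.

Consider a remaining path, from terminal $u$ to terminal $v$. It neither enters $S$ nor leaves $W$, so it lies within one of $S$, $W$, and $Z$.

- In $S$, the node $u$ reaches fewer than $q$ nodes.
- In $W$, the node $v$ is reached from fewer than $q$ nodes.
- In $Z$, the entire path is contracted, so $(u,v)$ is not missed.

In each case $(u,v)$ is found. Move the flow of each remaining path to its shortcut. The result is a pseudoflow on the terminal network.

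Let $F_X$ and $F$ be the optimal weights of the terminal network and of $H$. Discarding a path raises the total positive excess by at most the amount it carries. So (2) gives
$$F_X\le\sum_v (e'_v)^++\sigma+M\eta\le F+M\varepsilon+\sigma+M\eta.$$
On the other hand, $x$ is optimal for the terminal network, so its total positive excess in $H$ is at most $F_X+\sigma$. By (2) and (3),
$$B\le F_X+\sigma-F\le2\sigma+3M^3\varepsilon\le 2\sigma+\tfrac{3}{20}E.$$
Since $E=B+\sigma$, it follows that $\sigma\ge E/4$.

By Lemma 4.1, at least $4q$ terminals now satisfy
$$|w_u(\lambda)|\ge\frac{E}{4\Gamma}=5M^3\varepsilon>(M+1)\eta.$$
At least $2q$ of them lie in $Z$. In the restriction of $x'$ to $Z$, each has absolute excess at most $\eta$. Each is therefore incident to an arc within $Z$ that carries more than $\eta$. So at least $2q$ nodes take part in the contraction, and at least $q$ nodes disappear. □

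**Corollary 5.1.** *One call performs at most $k/q+q^2N^{o(1)}$ reductions.*

This follows from Lemmas 4.2 and 5.2.

## 6. The Description of a Step

**Definition 6.1.** A *$Q$-certificate* for a view $(H,[a,b])$ consists of a value $\lambda\in[a,b]$ and sets $S,W$ of units of $H$. The set $S$ is strong at $\lambda$, the set $W$ is weak at $\lambda$, and one of the following holds:

(i) $|S|\ge Q$ and $|W|\ge Q$;

(ii) $\lambda=a$ and $|S|\ge Q$;

(iii) $\lambda=b$ and $|W|\ge Q$.

A certificate counts units, so its sets keep their sizes and their status under later safe contractions.

**Lemma 6.1.** *There is a procedure* step *that, given a view with at least $4q$ nodes, performs a reduction or returns a $q$-certificate. Apart from the commitment, it takes $N^{1+o(1)}$ operations.*

**Proof.** Construct the terminal network. The step ends as soon as a test performs a reduction, so assume that no test does.

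Test $a$ and $b$. A strong verdict at $a$ gives a certificate of type (ii), and a weak verdict at $b$ gives one of type (iii). One of these occurs if $a=b$. Otherwise we have values $\lambda^-<\lambda^+$ with a weak verdict at $\lambda^-$ and a strong verdict at $\lambda^+$.

Given a list of $O(N)$ numbers, we can *clear* the open interval $(\lambda^-,\lambda^+)$ of them. Test the median of the numbers inside the interval, let it replace the endpoint that has the same verdict, and repeat. This takes $O(\log N)$ tests. It does not require the verdicts to be monotone in $\lambda$.

Clearing the roots of a list of polynomials makes the sign of each constant on the open interval. Polynomials that vanish identically are ignored. As in Megiddo's method, we use this to make the rounded network constant:

1. Clear the breakpoints of the terminal network. This fixes $x$.
2. Clear the roots of all weights and excesses. Then $\sigma$ and each finite capacity of $R(x)$ is a polynomial that is either positive or zero throughout the interval.
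3. Sort the finite capacities with the sorting network of Batcher (1968). Before each of its $O(\log^2N)$ rounds, clear the roots of the differences being compared. This fixes the bottleneck arc and the arc of least positive capacity. So $B$, $E$, and $\varepsilon$ are polynomials of degree at most $D$ on the interval.
4. Run the binary searches for all rounded capacities simultaneously. Before each of the $O(\log U)$ rounds, clear the roots of the polynomials $c-j\varepsilon$ being compared with zero.

After $O(\log^3N)$ tests, the rounded network is the same at every point of $(\lambda^-,\lambda^+)$. Test the midpoint $\mu$.

Suppose the verdict is strong, with set $S$. A test anywhere in the open interval would return the same set. By Lemma 5.1, $S$ is strong throughout the open interval. Let $W$ and $\varepsilon^->0$ be the weak set and the rounding unit of the test at $\lambda^-$. All weights are nondecreasing, so by Lemma 5.1 the set $W$ is still weak at $\lambda\in(\lambda^-,\mu]$ provided that
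$$w_\lambda(H)-w_{\lambda^-}(H)\le\varepsilon^-.\tag{4}$$
Take $\lambda=\mu$ if it satisfies (4). Otherwise take the point of $(\lambda^-,\mu)$ where equality holds. Then $(\lambda,S,W)$ is a certificate of type (i).

A weak verdict at $\mu$ is treated symmetrically, using the strong set found at $\lambda^+$. □

## 7. A Balanced Division of the Nodes

A $q$-certificate separates few nodes. Finding out on which side of it most nodes lie would be too expensive to do after every step. We therefore choose a side on the evidence of a somewhat larger certificate, and allow the higher levels of a recursion to revise the choice. Let
$$\rho=2^{\lceil\sqrt{\log_2k}\,\rceil},\qquad Q=\lfloor k/48\rfloor,\qquad Q_j=\min\{\rho^jq,Q\},$$
and let $J=O(\sqrt{\log k})$ be the least index with $Q_J=Q$.

The procedure split$_j$ returns a $Q_j$-certificate for its view. The procedure split$_0$ repeats *step* until a certificate is returned. The whole recursion is *abandoned* if reductions leave $G$ with fewer than $k/2$ nodes.

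To *set aside* a strong set of units, we remove from the current view the nodes that contain these units, together with all nodes they reach. For a weak set we remove the nodes that contain its units, together with all nodes that reach them. All the removed nodes are strong in the first case and weak in the second.

**procedure split$_j$** $\{H,[a,b]\}$, for $j\ge1$

1. Set $H'=H$ and $[a',b']=[a,b]$. Let $S^*$ and $W^*$, initially empty, be the strong and the weak units set aside by this invocation.
2. While $|S^*|<Q_j$ and $|W^*|<Q_j$, obtain $(\lambda,S,W)$ from split$_{j-1}\{H',[a',b']\}$ and apply the first case that holds:
   - (a) If $\lambda=a'$ and $|S|\ge Q_{j-1}$, set aside $S$.
   - (b) If $\lambda=b'$ and $|W|\ge Q_{j-1}$, set aside $W$.
   - (c) Otherwise run the *probe* split$_j\{H',[\lambda,\lambda]\}$. If it returns at least $Q_j$ weak units, record them as $W^\circ$, put $a'=\lambda$, and set aside $S$. If not, record its strong units as $S^\circ$, put $b'=\lambda$, and set aside $W$.
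3. Restore the nodes set aside, keeping all contractions. Return $(a',S^*,W^\circ)$ if $|S^*|\ge Q_j$, and $(b',S^\circ,W^*)$ otherwise. A set that was never recorded is empty.

**Lemma 7.1.** *Unless it is abandoned,* split$_J$ *applied to $G$ and an interval returns a $Q$-certificate. In either case, at most $(k/q)\,2^{O(\sqrt{\log k})}$ of its steps return certificates.*

**Proof.** We argue by induction on $j$, treating one-point intervals first. Case (c) occurs only when $a'<b'$ and the certificate is of type (i). A probe therefore starts no further probes, and it returns at least $Q_j$ units of one kind.

The value $a'$ only increases and $b'$ only decreases. By Lemma 3.2, $S^*$ is always strong at $a'$ and $W^*$ is always weak at $b'$. Thus $(H',[a',b'])$ is a view.

If $a'>a$, then $W^\circ$ consists of at least $Q_j$ units that are weak at $a'$. If $b'<b$, then $S^\circ$ consists of at least $Q_j$ units that are strong at $b'$. The returned triple is consequently a $Q_j$-certificate.

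We must also check that each step receives at least $4q$ nodes. At any time at most two invocations of each level are active, the second being a probe. While an invocation of level $j$ waits for a result, it has set aside fewer than $2Q_j$ units. The total is less than $4\sum_jQ_j\le12Q\le k/4$. Since $G$ has at least $k/2$ nodes, the view has at least $k/4\ge4q$.

Each iteration sets aside at least $Q_{j-1}$ new units, so an invocation has at most $2\rho$ iterations. Let $C_j$ bound the number of steps that return certificates in split$_j$. Let $P_j$ be the corresponding bound for a one-point interval. Then $C_0=P_0=1$, and
$$P_j\le2\rho P_{j-1},\qquad C_j\le2\rho\,(C_{j-1}+P_j).$$
It follows that $P_j\le(2\rho)^j$ and $C_j\le(1+2\rho j)(2\rho)^j$. Since $\rho^J\le\rho Q/q$, we obtain
$$C_J\le(1+2\rho J)\,2^J\rho\,Q/q=(k/q)\,2^{O(\sqrt{\log k})}.\qquad\square$$

## 8. The Algorithm and Its Complexity

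**procedure solve** $\{G,[\alpha,\beta]\}$

1. Contract the strongly connected components, and remove loops and parallel arcs. If the number of nodes is below a fixed constant, solve on $\Lambda$ by Fact 2.1, restrict the solution to $[\alpha,\beta]$, and stop.
2. Initialize $\mathcal D$ and run split$_J\{G,[\alpha,\beta]\}$. If it is abandoned, solve the contracted graph recursively and stop.
3. If the certificate is of type (ii), give threshold $\alpha$ to its strong units and everything they reach. If instead it is of type (iii), give threshold $\infty$ to its weak units and everything that reaches them. In either case solve the remaining graph recursively and stop.
4. Otherwise the certificate is of type (i), at a value $\lambda$. Find an optimal set $T$ at $\lambda$ as follows. Repeat *step* on the interval $[\lambda,\lambda]$, setting aside the strong or weak set of each certificate, until fewer than $4q$ nodes remain. Solve the remainder by Fact 2.1, and restore the nodes set aside.
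5. Solve $G[T]$ on $[\alpha,\lambda]$, and replace its infinite thresholds by $\lambda$. Solve $G-T$ on $[\lambda,\beta]$.

**Proof of Theorem 1.1.** Apply Lemma 3.1 and call *solve* on $\Lambda$.

*Correctness.* All contractions are safe by Lemma 5.2. The nodes removed in item 3 are strong throughout $[\alpha,\beta]$ or weak throughout it.

For item 5, Lemma 3.2 shows that some optimal set lies in $T$ at every value below $\lambda$, and that some optimal set contains $T$ at every value from $\lambda$ on. The closed subsets of $T$ are the closed sets of $G[T]$. The closed supersets of $T$ are the unions of $T$ with closed sets of $G-T$. So the combined thresholds form a solution.

*Complexity.* Consider one call, with $k$ and $N$ as in §4. In item 4, at most $k/q$ steps return certificates. By Corollary 5.1 and Lemma 7.1, the total number of steps is at most
$$(k/q)\,2^{O(\sqrt{\log k})}+q^2N^{o(1)}=k^{2/3}N^{o(1)}.$$
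Each takes $N^{1+o(1)}$ operations by Lemma 6.1. An iteration of split takes $O(N)$ further operations, and there are $O(J)$ iterations per step. With Lemma 4.2, the call takes $N^{1+o(1)}k^{2/3}$ operations, excluding its recursive calls to *solve*.

In item 5, the set $T$ contains at least $Q$ units and excludes at least $Q$ units. In all cases, then, a recursive call has at most $k-\lfloor k/48\rfloor$ nodes. The depth of the recursion is $O(\log k)$, and the graphs at one depth have disjoint nodes and arcs. As $N=O(m)$ initially, the total is $m^{1+o(1)}k^{2/3}$.

*Size of the numbers.* Let $D\le1$ and let the input be rational. Every node weight is a sum of initial weights. The terminal networks are solved on $\Lambda$, so their breakpoints and pseudoflows depend only on such sums and on the ends of $\Lambda$. Hence all polynomials compared in Lemma 6.1 have coefficients of polynomial size, and their roots have polynomial size.

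Every other new parameter value is a midpoint, or is obtained from equality in (4) or its symmetric version. It is an affine function of at most two earlier values, with coefficients of polynomial size. There are polynomially many such values, and they all lie in $\Lambda$. The product of the denominators of all the roots, coefficients, and ends of $\Lambda$ involved is a common denominator of polynomial size.

The remaining numbers in a test are computed from one parameter value and are discarded at the end of the step. The algorithms of Facts 2.2 and 2.3 see only small integers and unweighted graphs. The algorithm is therefore strongly polynomial. □

## 9. Comparison with the Parametric Pseudoflow Algorithm

The parametric pseudoflow algorithm is efficient because its labels survive a monotone change of the parameter. In the present algorithm the parameter moves in both directions, and no labels or flows pass from one step to the next. What survives is the set of contractions, which Lemma 3.3 makes valid for all parameter values at once. The pseudoflow algorithm is used only on networks of $O(k^{1/3})$ nodes.

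The exponent $2/3$ balances two counts. About $k/q$ steps contract or classify $q$ nodes each, and about $q^2$ steps are charged to interrupted trials.

The result has limits. It gives no improvement when the number of finite internal arcs is $n^{3/2}$ or more, and it does not reach almost-linear time. It returns breakpoints, minimum cuts, and maximum-flow values, but not arc flows, and it is not a simplex algorithm. It covers polynomials of fixed degree and not arbitrary monotone functions, because Lemma 4.1 needs the weights to lie in a space of bounded dimension. Finally, the $m^{o(1)}$ factors inherited from Facts 2.2 and 2.3 are large, so the improvement is asymptotic.
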